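\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\pto}{\xrightarrow{p}}

\title{A Short Proof of Asymptotic Normality for\\
Regression Based on Zero Altered Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Ghosh, Boakye and Sellers that the
generalized method of moments (GMM) estimator in zero-altered count regression is
asymptotically normal. The moment equations are triangular, and each block is
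monotone in its own parameter. Consequently, one local expansion and one
inequality, applied once to each block, show that the estimator lies within
$o_p(n^{-1/2})$ of an explicit sample average. The proof has no identification
step, no uniform law of large numbers over the parameter space, no argmin theorem,
no preliminary consistency result and no first order condition. It gives the full
theorem under weaker hypotheses: the parameter space need not be compact, the
inverse links need only be nondecreasing and continuously differentiable, and an
envelope is required only near the true parameter.
\end{abstract}

\noindent\textbf{Keywords:} Asymptotic normality; Count data; Generalized method of
moments; Monotone estimating equations; Zero-altered models

\section{Introduction}

Counts observed in applications are often more variable, and sometimes less
variable, than a Poisson model permits. The zero-altered models (ZAMs) of
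\citet{GhoshKim2007} allow both kinds of departure without fixing a parametric
family. \citet{GBS2026}, hereafter GBS, turn these models into a regression method
in which the mean and the dispersion both depend on covariates, and they estimate
the coefficients by the generalized method of moments (GMM) of \citet{Hansen1982}.
Their main theoretical result, Theorem~2 of their paper, is the asymptotic
normality of this estimator.

The proof in GBS, the only one for this estimator that we know of, follows the
general theory of GMM \citep{NeweyMcFadden1994} and has three stages. First, the
parameter is identified by means of two strictly convex population criteria.
Second, a uniform law of large numbers and an argmin theorem give consistency.
Third, the first order condition is expanded, which calls for another uniform law,
this time for the Jacobian. \citet[Theorem~3.3]{PakesPollard1989} avoid first order
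conditions by comparing the estimator with the minimizer of a linearized criterion,
but their theorem takes consistency as a hypothesis.

It is well known that convexity can make a separate consistency argument
unnecessary \citep{HjortPollard1993}. There is a parallel theory for estimating
functions that are monotone along rays; see \citet{Brown1985}, \citet{Ritov1987},
and the recent account in \citet[Section~13.3.1]{Cui2026}. Neither theory applies
directly here, because the GMM criterion need not be convex and the full moment
vector need not be monotone (Section~\ref{sec:notmono}).

Each of the two blocks of the moment vector is, however, monotone in its own
parameter. GBS use this fact at the population level, first for the mean and then
for the dispersion, to prove identification. We use it in the sample and at scale
$n^{-1/2}$, where it proves the limit theorem itself. Two further devices are
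borrowed: the comparison point of \citet{PakesPollard1989}, and the shrinkage
$a\mapsto a/(1+\|a\|)$, which is the convexity trick of
\citet[Lemma~4.2]{vandeGeer2007}. The contribution of this paper is to combine
these ideas so that the first two stages above disappear and the third reduces to
a single expansion. No result from the works just cited is used. The probabilistic
tools are the ordinary law of large numbers, the central limit theorem, dominated
convergence, Markov's inequality and Slutsky's lemma.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:gmm} defines the
estimator and states the results. Section~\ref{sec:examples} gives two examples,
and Section~\ref{sec:conclusion} discusses the scope of the argument. The whole
proof of the main theorem is in Appendix~\ref{app:main}.
Appendix~\ref{app:singular}, which that proof does not use, treats consistency in
the degenerate case where the asymptotic covariance is undefined.

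\section{Regression Framework}
\label{sec:model}

An observation $\cU=(Y,X)$ consists of a count $Y$ and a covariate vector
$X\in\R^p$. The parameter is $\theta=(\beta,\gamma)\in\R^{2p}$, where a pair
denotes a stacked column vector. Throughout, the inverse links
$g,h:\R\to(0,\infty)$ are nondecreasing and continuously differentiable. The ZAM
regression model specifies that, at the true value $\theta_0=(\beta_0,\gamma_0)$,
\begin{equation}\label{eq:model}
\E(Y\mid X)=g(X^\top\beta_0),
\qquad
\E\{Y(Y-1)\mid X\}=g(X^\top\beta_0)^2\,h(X^\top\gamma_0).
\end{equation}
Thus $\mathrm{Var}(Y\mid X)=\mu+\phi\mu^2$, with $\mu=g(X^\top\beta_0)$ and
$\phi=h(X^\top\gamma_0)-1$. We write $\|\cdot\|$ for the Euclidean norm of a vector
and the operator norm of a matrix, and $W\succ0$ when $W$ is symmetric and positive
definite.

\section{Estimation by the Generalized Method of Moments}
\label{sec:gmm}

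\subsection{Moment conditions}

The moment function of GBS and its sample average are
\begin{equation}\label{eq:psi}
\psi(\cU,\theta)=
\begin{bmatrix}
X\{Y-g(X^\top\beta)\}\\[1mm]
X\{Y(Y-1)-g(X^\top\beta)^2h(X^\top\gamma)\}
\end{bmatrix},
\qquad
\bar\psi_n(\theta)=\frac1n\sum_{i=1}^n\psi(\cU_i,\theta).
\end{equation}
Both are defined on all of $\R^{2p}$. Denote the two blocks of
$\bar\psi_n(\theta)$ by $\bar\psi_{1n}(\beta)$ and $\bar\psi_{2n}(\beta,\gamma)$.
For all $\beta,\gamma,u\in\R^p$ and $\lambda\ge1$,
\begin{equation}\label{eq:mono}
\begin{aligned}
-u^\top\bar\psi_{1n}(\beta+u)&\le-u^\top\bar\psi_{1n}(\beta+\lambda u),\\
-u^\top\bar\psi_{2n}(\beta,\gamma+u)&\le-u^\top\bar\psi_{2n}(\beta,\gamma+\lambda u).
\end{aligned}
\end{equation}
Indeed, the derivative of each right side with respect to $\lambda$ is an average
of the squares $(X_i^\top u)^2$, multiplied by values of $g'\ge0$ in the first line
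and of $g^2h'\ge0$ in the second.

Given a parameter space $\Theta\subset\R^{2p}$ and a possibly random weighting
matrix $W_n\succ0$, let $\hat\theta_n=(\hat\beta_n,\hat\gamma_n)$ be any random
vector in $\Theta$ such that
\begin{equation}\label{eq:estimator}
Q_n(\hat\theta_n)\le\inf_{\theta\in\Theta}Q_n(\theta)+o_p(n^{-1}),
\qquad
Q_n(\theta)=\bar\psi_n(\theta)^\top W_n\bar\psi_n(\theta).
\end{equation}
This includes the estimator of GBS, which is an exact minimizer.

\subsection{Asymptotic properties}

\subsubsection*{Regularity assumptions}

Write $\dot\psi=\partial\psi/\partial\theta^\top$.

\begin{assumption}[Sampling]\label{ass:sampling}
The observations $\cU_1,\cU_2,\ldots$ are independent copies of $\cU$, and
\eqref{eq:model} holds.
\end{assumption}

\begin{assumption}[Moments and local envelope]\label{ass:envelope}
We have $\E\|\psi(\cU,\theta_0)\|^2<\infty$. The set $\Theta$ contains a closed
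ball $N$ with center $\theta_0$ and radius $r>0$, and
$\sup_{\theta\in N}\|\dot\psi(\cU,\theta)\|\le M(\cU)$ with $\E M(\cU)<\infty$.
\end{assumption}

\begin{assumption}[Weighting matrix]\label{ass:weight}
$W_n\pto W_0\succ0$.
\end{assumption}

\paragraph*{Remark.}
These conditions follow at once from Assumptions 1, 2(iii), 3 and 5 of GBS. Their
inverse links, which are strictly increasing and twice continuously
differentiable, are a special case of those allowed here.

\subsubsection*{Population Jacobian}

Let $S_0=\E[\psi(\cU,\theta_0)\psi(\cU,\theta_0)^\top]$ and
$G=\E[\dot\psi(\cU,\theta_0)]$. Differentiation of \eqref{eq:psi} shows that
\begin{equation}\label{eq:G}
G=-\begin{bmatrix}A&0\\C&B\end{bmatrix},
\qquad
\begin{aligned}
A&=\E[g'(X^\top\beta_0)XX^\top],\\
B&=\E[g(X^\top\beta_0)^2h'(X^\top\gamma_0)XX^\top],
\end{aligned}
\end{equation}
where the form of $C$ will not matter. The covariance matrix in the theorem of GBS
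is
\begin{equation}\label{eq:V}
V=(G^\top W_0G)^{-1}G^\top W_0S_0W_0G\,(G^\top W_0G)^{-1}.
\end{equation}
It is defined exactly when $G$ is nonsingular. Since $A$ and $B$ are positive
semidefinite and $\det G=\det A\det B$, this happens exactly when $A\succ0$ and
$B\succ0$.

\paragraph*{Remark.}
Nonsingularity of $G$ is thus already part of the statement of GBS. It holds if
$\E[XX^\top]\succ0$ and both $g'(X^\top\beta_0)$ and $h'(X^\top\gamma_0)$ are
almost surely positive, because then
$u^\top Au=\E[g'(X^\top\beta_0)(X^\top u)^2]>0$ for $u\ne0$, and likewise for $B$.
GBS use this positivity in the proof of their Lemma~5. It is automatic for log
links, but it does not follow from strict monotonicity alone
(Section~\ref{sec:singular}).

\subsubsection*{Asymptotic normality}

Suppose that $G$ is nonsingular. We center the sample moments at the root of their
linear approximation, and rescale:
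\[
\theta_n^*=\theta_0-G^{-1}\bar\psi_n(\theta_0),
\qquad
Z_n(t)=\sqrt n\,\bar\psi_n\big(\theta_n^*+t/\sqrt n\big),
\quad t\in\R^{2p}.
\]

\begin{lemma}[Local expansion]\label{lem:expansion}
Let Assumptions~\ref{ass:sampling} and~\ref{ass:envelope} hold, and let $G$ be
nonsingular. For any random vectors $t_n=O_p(1)$, which may depend on the data,
\[
Z_n(t_n)=Gt_n+o_p(1).
\]
\end{lemma}

\begin{theorem}[Asymptotic normality]\label{thm:main}
Let Assumptions~\ref{ass:sampling}--\ref{ass:weight} hold, and let the matrix $V$
in \eqref{eq:V} be defined. Then
\[
\sqrt n(\hat\theta_n-\theta_0)
=-G^{-1}\sqrt n\,\bar\psi_n(\theta_0)+o_p(1)
\Rightarrow\mathcal N(0,V).
\]
In particular, $\hat\theta_n\pto\theta_0$. If $S_0$ is invertible, as it is for the
choice $W_0=S_0^{-1}$, then $V=(G^\top S_0^{-1}G)^{-1}$.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~2 and Lemma~4 of GBS. Their consistency
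statement (their Theorem~1) makes sense even when $V$ is undefined. For
completeness, the next result covers that case too.

\begin{proposition}[Consistency without full rank]\label{prop:consistency}
Let Assumptions~\ref{ass:sampling}--\ref{ass:weight} hold. If $g$ and $h$ are
strictly increasing and $\E[XX^\top]\succ0$, then $\hat\theta_n\pto\theta_0$.
\end{proposition}

\section{Illustrations}
\label{sec:examples}

In both examples $p=1$, $X\equiv1$, $W_n=I_2$, and $Y$ is Poisson with mean one.
Let $m_1$ and $m_2$ be the sample means of $Y_i$ and $Y_i(Y_i-1)$. Both converge to
one in probability.

\subsection{Failure of joint convexity and monotonicity}
\label{sec:notmono}

Take $g=h=\exp$. Then $Q_n=(m_1-e^\beta)^2+(m_2-e^{2\beta+\gamma})^2$ is strictly
concave in $\gamma$ where $e^{2\beta+\gamma}<m_2/2$. The symmetric part of the
Jacobian of $\bar\psi_n$ has determinant $e^{3\beta+\gamma}(1-e^{\beta+\gamma})$,
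which is negative when $\beta+\gamma>0$. So $Q_n$ is not convex, and neither
$\bar\psi_n$ nor $-\bar\psi_n$ is a monotone field.

One could instead apply the method of \citet{HjortPollard1993} to two auxiliary
convex problems in turn. That route needs their convexity lemma, their argmin
lemma, an expansion that allows for the estimated $\beta$, and a proof that the
resulting root agrees with the GMM minimizer over $\Theta$. Of these four
ingredients, Appendix~\ref{app:main} keeps only the expansion. It never has to show
that the moment equations have a root, or that a root is unique.

\subsection{A singular Jacobian}
\label{sec:singular}

Take $g(t)=\exp(t^3)$, $h=\exp$ and $\Theta=[-1,1]^2$, so that $\theta_0=0$. The
links are smooth and strictly increasing, and Assumptions 1--5 of GBS hold.
However, $A=g'(0)=0$, so $V$ is undefined. With probability tending to one,
$\bar\psi_n$ has exactly one zero in $\Theta$, and the exact minimizer of $Q_n$ is
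\[
\hat\beta_n=(\log m_1)^{1/3},
\qquad
\hat\gamma_n=\log(m_2/m_1^2).
\]
Hence $\sqrt n\,\hat\beta_n^{\,3}\Rightarrow\mathcal N(0,1)$ and
$\sqrt n\,|\hat\beta_n|\pto\infty$. The requirement that $V$ be defined therefore
cannot be removed, either from Theorem~\ref{thm:main} or from the theorem of GBS.

\section{Conclusion and Future Directions}
\label{sec:conclusion}

Asymptotic normality of the ZAM regression estimator follows from a local expansion
and the inequalities \eqref{eq:mono}. Those inequalities carry all the information
that is needed about parameter values far from $\theta_0$, which is why compactness
and global envelopes can be dropped. The proof is unchanged if the dispersion block
has its own covariate vector, used there as both regressor and instrument. It
therefore also covers the constant dispersion model that GBS fit to data.

The argument does rely on the moment vector \eqref{eq:psi}, for which the theorem
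of GBS is stated. Additional instruments, a possibility that they mention, will in
general destroy the monotonicity. It would be useful to know which overidentified
systems admit an equally short proof.

\clearpage
\appendix

\section{Proofs of the Main Results}
\label{app:main}

Put $\xi_n=\sqrt n\,\bar\psi_n(\theta_0)$. By \eqref{eq:model},
$\E\psi(\cU,\theta_0)=0$, so the central limit theorem gives
$\xi_n\Rightarrow\mathcal N(0,S_0)$.

\subsection{Proof of the Local Expansion Lemma}

\begin{proof}
The functions
\[
\Delta_n(\cU)=\sup_{\|\theta-\theta_0\|\le n^{-1/4}}
\|\dot\psi(\cU,\theta)-\dot\psi(\cU,\theta_0)\|
\]
tend to zero pointwise and are at most $2M(\cU)$ once $n^{-1/4}\le r$. Thus
$\E\Delta_n(\cU)\to0$ by dominated convergence, and
$n^{-1}\sum_i\Delta_n(\cU_i)=o_p(1)$ by Markov's inequality.

Let $s_n=t_n-G^{-1}\xi_n=O_p(1)$, so that
$Z_n(t_n)=\sqrt n\,\bar\psi_n(\theta_0+s_n/\sqrt n)$, and let
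$G_n=n^{-1}\sum_i\dot\psi(\cU_i,\theta_0)$. With probability tending to one
$\|s_n\|\le n^{1/4}$, and then the mean value inequality gives
\[
\|Z_n(t_n)-\xi_n-G_ns_n\|
\le\|s_n\|\,\frac1n\sum_{i=1}^n\Delta_n(\cU_i)=o_p(1).
\]
Finally, $G_n\pto G$ by the law of large numbers, and $\xi_n+Gs_n=Gt_n$.
\end{proof}

\subsection{Proof of the Asymptotic Normality Theorem}

\begin{proof}
Write $\sqrt n(\hat\theta_n-\theta_n^*)=(a_n,b_n)$, and denote the blocks of
$Z_n(a,b)$ by $Z_{1n}(a)$ and $Z_{2n}(a,b)$. They inherit the inequalities
\eqref{eq:mono}, since $Z_n$ is obtained from $\bar\psi_n$ by translation and
positive scaling. We show that $a_n$ and $b_n$ tend to zero in probability.

\emph{The moments at the estimator.}
With probability tending to one, $\theta_n^*\in N\subset\Theta$. On that event
\eqref{eq:estimator} gives
\[
\lambda_{\min}(W_n)\,\|Z_n(a_n,b_n)\|^2
\le nQ_n(\hat\theta_n)
\le Z_n(0)^\top W_nZ_n(0)+o_p(1).
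\]
Since $Z_n(0)=o_p(1)$ by Lemma~\ref{lem:expansion}, and $W_n\pto W_0\succ0$, we
obtain $Z_n(a_n,b_n)=o_p(1)$.

\emph{The mean block.}
Let $u_n=a_n/(1+\|a_n\|)$. Since $\|u_n\|<1$, Lemma~\ref{lem:expansion} applies at
$(u_n,0)$. Combining it with \eqref{eq:mono} for $\lambda=1+\|a_n\|$ yields
\[
u_n^\top Au_n+o_p(1)=-u_n^\top Z_{1n}(u_n)\le-u_n^\top Z_{1n}(a_n)=o_p(1).
\]
As $A\succ0$, it follows that $u_n\pto0$, and hence $a_n=u_n/(1-\|u_n\|)\pto0$.

\emph{The dispersion block.}
Let $v_n=b_n/(1+\|b_n\|)$. Lemma~\ref{lem:expansion} now applies at $(a_n,v_n)$,
and $Ca_n=o_p(1)$. By \eqref{eq:mono} for $\lambda=1+\|b_n\|$,
\[
v_n^\top Bv_n+o_p(1)=-v_n^\top Z_{2n}(a_n,v_n)\le-v_n^\top Z_{2n}(a_n,b_n)=o_p(1).
\]
As $B\succ0$, it follows that $v_n\pto0$, and hence $b_n\pto0$.

Therefore
\[
\sqrt n(\hat\theta_n-\theta_0)=-G^{-1}\xi_n+o_p(1)
\Rightarrow\mathcal N(0,G^{-1}S_0G^{-\top}).
\]
This covariance equals $V$ because $(G^\top W_0G)^{-1}G^\top W_0=G^{-1}$, and it
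equals $(G^\top S_0^{-1}G)^{-1}$ when $S_0$ is invertible.
\end{proof}

\section{Proof of the Consistency Proposition}
\label{app:singular}

\begin{proof}
We repeat the preceding argument without rescaling. Assume, as we may, that
$r\le1$. Since $Q_n(\theta_0)=o_p(1)$, \eqref{eq:estimator} and
Assumption~\ref{ass:weight} give $\bar\psi_n(\hat\theta_n)=o_p(1)$.

On $N$, the map $\psi(\cU,\cdot)$ is Lipschitz with constant $M(\cU)$. Hence
$\Psi=(\Psi_1,\Psi_2)=\E\psi(\cU,\cdot)$ is finite and Lipschitz there. The law of
large numbers, applied to $M$ and at the points of a finite $\varepsilon$-net of
$N$, gives $\sup_N\|\bar\psi_n-\Psi\|\le2\varepsilon\,\E M(\cU)+o_p(1)$. As
$\varepsilon>0$ is arbitrary, this supremum is $o_p(1)$.

For $\|u\|,\|v\|\le r$, define $D_1(u)=-u^\top\Psi_1(\beta_0+u)$ and
$D_2(v)=-v^\top\Psi_2(\beta_0,\gamma_0+v)$. Since $\Psi(\theta_0)=0$,
\begin{align*}
D_1(u)&=\E\big[(X^\top u)\{g(X^\top\beta_0+X^\top u)-g(X^\top\beta_0)\}\big],\\
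D_2(v)&=\E\big[g(X^\top\beta_0)^2(X^\top v)
\{h(X^\top\gamma_0+X^\top v)-h(X^\top\gamma_0)\}\big].
\end{align*}
Both functions are continuous. They are positive away from the origin, by strict
monotonicity and $\E[XX^\top]\succ0$. On their compact domain they are therefore
bounded away from zero outside each neighborhood of the origin.

Let $\tau(z)=(r/2)\,z/(1+\|z\|)$, so that $z=\lambda\tau(z)$ for some
$\lambda\ge1$. Put $u_n=\tau(\hat\beta_n-\beta_0)$ and
$v_n=\tau(\hat\gamma_n-\gamma_0)$. By \eqref{eq:mono},
\[
D_1(u_n)+o_p(1)=-u_n^\top\bar\psi_{1n}(\beta_0+u_n)
\le-u_n^\top\bar\psi_{1n}(\hat\beta_n)=o_p(1).
\]
Thus $u_n\pto0$, that is, $\hat\beta_n\pto\beta_0$. It follows that
$(\hat\beta_n,\gamma_0+v_n)\in N$ with probability tending to one, and so
\[
D_2(v_n)+o_p(1)=-v_n^\top\bar\psi_{2n}(\hat\beta_n,\gamma_0+v_n)
\le-v_n^\top\bar\psi_{2n}(\hat\beta_n,\hat\gamma_n)=o_p(1).
\]
Thus $v_n\pto0$, that is, $\hat\gamma_n\pto\gamma_0$.
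\end{proof}

\end{document}
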